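# Measuring Agent Incentives using Weighted Causal Influence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal influence diagram can certify that an agent has no incentive to observe or control a variable. The certificate depends on arrows being exactly absent, and it can be lost as soon as a faint arrow is added. We give each causal arrow a strength and answer two quantitative questions from the weighted graph: (1) how much can an observation be worth to the agent, and (2) how much can control of a node be worth? For both we prove upper and lower bounds that match up to a factor depending only on the number of nodes. They hold for any number of decisions with sufficient recall and are computable in polynomial time. The answers show when protections on different arrows multiply and when only the better one counts.

## 1 Introduction

Everitt, Ortega, Barnes and Legg (2019) showed how to read an agent's observation and intervention incentives from a causal influence diagram (CID). One of their aims was to find the parts of a system that need protection. Their criteria, and the later extension to several decisions by van Merwijk et al. (2022), decide whether an incentive can be nonzero.

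Protection, however, usually weakens a causal link without removing it. A sanitized record still carries a trace of a sensitive attribute, and an isolated system still has side channels. Once these links are drawn, the criteria may report incentives almost everywhere, with no distinction between large and negligible ones. A designer needs to know how much incentive remains.

We determine its order of magnitude. Each causal link gets a *strength* between 0 (no influence) and 1 (no restriction). The *weight* of a subgraph is the product, over its nodes, of the strength of the weakest link entering the node.

> **Main result 1 (Observation incentives):** *The largest possible value of an observation has the order of the heaviest subgraph that satisfies the single-decision observation criterion. Later decisions count as utility nodes, with the values of their own observations as link strengths (Theorem 1).*

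The statement is complete as well as sound. No model exceeds this order, whatever its domain sizes, and some model attains it. The same is true of the corresponding statement about control.

> **Main result 2 (Intervention incentives):** *Add a switch that lets the agent replace the mechanism of $X$. The largest possible value of controlling $X$ has the order of the heaviest directed path from the switch to a utility node or a decision (Theorem 2).*

When all strengths are 1, these results give complete qualitative criteria. They then cover both theorems of Everitt et al. (2019) and the setting of van Merwijk et al. (2022). To our knowledge, even the qualitative form of the second result is new for several decisions.

Strengths bound likelihood ratios, as in differential privacy. A safeguard that works perfectly except with small probability behaves differently.

> **Main result 3 (Leaky links):** *For a single decision, if strengths only bound failure probabilities, then an observation can be worth the square root of the amount in Main result 1, and no more (Theorem 3).*

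**Outline.** Section 2 gives the background. Sections 3 and 4 treat observation and intervention incentives, each with an example, a criterion, instructions for use, and an application. Section 5 treats leaky links. Related work, limitations and conclusions follow. All proofs are in Appendix A.

## 2 Background

### 2.1 Causal Influence Diagrams

A *CID graph* $G$ is a directed acyclic graph with $n$ nodes, divided into chance, decision and utility nodes. Utility nodes have no children; an observed reward is represented by a chance node with a utility child. We write $\mathrm{Pa}_V$ for the parents of $V$ in $G$, and $\mathrm{Fa}_V=\mathrm{Pa}_V\cup\{V\}$. Edges into decisions are *information links*. All other edges are *causal links*.

A *model* gives each chance and decision node a finite domain, each chance node a table $P(v\mid \mathrm{pa}_V)$, and each utility node a real function $u_U(\mathrm{pa}_U)$. A *policy* $\pi$ gives each decision a rule $\pi_D(d\mid h)$, where the *context* $h$ is a value of $\mathrm{Pa}_D$. Its value is $V^\pi=\mathbb E_\pi[u]$, where $u=\sum_U u_U$. The optimal value is $V^*$.

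We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ that depends only on $n$. We write $a\asymp b$ if $a\lesssim b$ and $b\lesssim a$.

### 2.2 d-Separation and Sufficient Recall

A path is *active* given a set $Z$ if none of its non-colliders is in $Z$ and each of its colliders is in $Z$ or has a descendant in $Z$. Nodes joined by an active path are *d-connected*. Otherwise they are *d-separated*.

We use two standard facts. First, d-separation implies conditional independence (Verma and Pearl, 1988). Second, two nodes are d-connected whenever they are joined by a walk whose colliders lie in $Z$ and whose non-colliders lie outside $Z$ (Shachter, 1998).

**Definition 1 (Sufficient recall).** Give each decision $D_j$ a new parent $\Pi_j$, standing for its rule. The graph has *sufficient recall* if its decisions have a topological order $D_1,\dots,D_k$ such that, for all $j<t$, the set $\mathrm{Fa}_{D_t}$ d-separates $\Pi_j$ from the utility nodes descending from $D_t$.

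This is the solubility condition of Lauritzen and Nilsson (2001). It holds when there is one decision, and when the agent remembers all its past observations and actions. We assume it throughout.

### 2.3 Link Strengths

**Definition 2 (Weighted CID graph).** A *weighted CID graph* assigns a strength $s(e)\in[0,1]$ to each causal link $e$. A model *respects* the strengths if the following holds for each causal link $e=(W\to V)$ and all parent values $\mathrm{pa},\mathrm{pa}'$ of $V$ that differ only at $W$:

- If $V$ is a chance node, then $P(v\mid \mathrm{pa}')\ge(1-s(e))\,P(v\mid \mathrm{pa})$ for all $v$.
- If $V$ is a utility node, then $|u_V(\mathrm{pa})-u_V(\mathrm{pa}')|\le s(e)$.

The first condition says that $V$ is differentially private in $W$, with parameter $-\log(1-s(e))$ (Dwork et al., 2006). It is vacuous when $s(e)=1$. Thus every model respects unit strengths after its utilities are rescaled.

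## 3 Observation Incentives

This section asks:

> How much expected utility can an agent lose when it is denied an observation?

### 3.1 Introductory Example

Consider a version of the fitness tracker of Everitt et al. (2019). The decision Advice observes Steps, and the utility node is Fitness. The causal links and their strengths are

$$
\text{Steps}\xleftarrow{\ \alpha\ }\text{Activity}\xrightarrow{\ \beta\ }\text{Fitness}\xleftarrow{\ \delta\ }\text{Diet}\xleftarrow{\ \gamma\ }\text{Advice}.
$$

Deleting any one of these links makes Steps useless. One might therefore expect it to be worth at most about $\alpha\beta\gamma\delta$. The correct order is $\alpha\gamma\min(\beta,\delta)$. The reason is that a single term of size $\min(\beta,\delta)$ in the utility can depend jointly on Activity and Diet.

### 3.2 Definition and Graphical Criterion

**Definition 3 (Size of an observation incentive).** Let $\Lambda$ be a set of information links, and let $V^*_{-\Lambda}$ be the optimal value when they are deleted. Then

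$$
\mathrm{Obs}(\Lambda)=\sup\,\bigl(V^*-V^*_{-\Lambda}\bigr),
$$

where the supremum is over all models that respect the strengths, with any finite domains.

The graph without $\Lambda$ need not have sufficient recall. The criterion extends the strengths from causal links to information links, starting at the last decision.

**Definition 4 (Link values).** For $t=k,\dots,1$, form the *stage graph* $G_t$ by deleting all edges into $D_1,\dots,D_t$ and all edges out of $D_{t+1},\dots,D_k$. Its *targets* are the utility nodes and the decisions $D_{t+1},\dots,D_k$. Each remaining information link $e$ gets the strength $s(e)=\sigma(e)$ found at a previous step.

Let $Y\in \mathrm{Pa}_{D_t}$. A set $H$ of edges of $G_t$ *supports* $Y\to D_t$ at a target $T$ if, in the graph with edge set $H$,

$$
T\text{ descends from }D_t\quad\text{and}\quad T\text{ is d-connected to }Y\text{ given }\mathrm{Fa}_{D_t}\setminus\{Y\}.
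$$

The *weight* of $H$ is

$$
w(H)=\prod_{V}\ \min\{s(e): e\in H\text{ enters }V\},
$$

where the product is over the nodes entered by an edge of $H$. The *link value* $\sigma(Y\to D_t)$ is the largest weight of a supporting set, or 0 if there is none.

**Theorem 1 (Quantitative observation incentive criterion).** *Let $G$ be a weighted CID graph with sufficient recall, and let $\Lambda$ be a nonempty set of information links from chance nodes. Then*

$$
\mathrm{Obs}(\Lambda)\ \asymp\ \max_{e\in\Lambda}\sigma(e).
$$

*All link values can be computed in polynomial time.*

For the upper bound, we show that optimizing a decision has the same effect on earlier decisions as adding a utility node with strengths of order $\sigma$. For the lower bound, we show that a decision can be made to imitate the utility terms that such a node would allow.

### 3.3 How to Use and Interpret the Criterion

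**Method.** There is no need to search through subgraphs. Work in $G_t$, and put $D=D_t$ and $Z=\mathrm{Pa}_D\setminus\{Y\}$.

Let $\mathrm{dir}(A,B)$ be the largest product of strengths along a directed path from $A$ to $B$ on which no node other than $B$ is in $Z$. It is 1 if $A=B$, and 0 if there is no such path. Let

$$
\mathrm{join}(A,A';B)=\max\ \mathrm{dir}(A,W)\,\mathrm{dir}(A',W')\,\min\{s(W\to C),\,s(W'\to C)\}\,\mathrm{dir}(C,B),
$$

where the maximum is over nodes $C$ and parents $W,W'\notin Z$ of $C$ in $G_t$. Then

$$
\sigma(Y\to D)=\max\ \mathrm{dir}(S_0,Y)\cdot\prod_{j=1}^{l}\mathrm{join}(S_{j-1},S_j;O_j)\cdot \mathrm{join}(S_l,D;T). \tag{1}
$$

The maximum is over $l\ge0$, nodes $S_j\notin Z$, observations $O_j\in Z$ and targets $T$. All factors are at most 1, so this is a shortest path problem.

**Interpretation.** If each strength is a fixed power of a small parameter $\varepsilon$, Theorem 1 gives the exact power of $\varepsilon$ at which the worst-case incentive vanishes. Protections at different nodes of a supporting set multiply. Of two protections on links into the same node, only the better one counts.

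A later decision can also stop protections from multiplying when the protected links have no node in common. Let $D_1$ observe $X$, and let $D_2$ observe $X$ and $D_1$. Take the causal links

$$
X\xrightarrow{\ \alpha\ }U\xleftarrow{\ 1\ }D_2\xrightarrow{\ 1\ }U'\xleftarrow{\ \beta\ }D_1 .
$$

Then $\sigma(X\to D_2)=\alpha$ and $\sigma(D_1\to D_2)=\beta$. In $G_1$ both of these links enter the target $D_2$, so $\sigma(X\to D_1)=\min(\alpha,\beta)$.

### 3.4 Application to Fairness

Everitt et al. (2019) describe a university whose admission decision has no incentive to observe gender. Now suppose that gender has a slight effect, of strength $\varepsilon$, on an assessment that enters the university's utility together with the decision. Suppose also that the university reads a sanitized essay, on which gender has an effect of strength $\eta$. The qualitative criterion now reports incentives for both gender and the essay.

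Assume these are the only routes by which the two become relevant. By Theorem 1, reading the essay is worth $O(\varepsilon\eta)$, and observing gender itself would be worth $O(\varepsilon)$. Both orders are attained. Hence a penalty of order $\varepsilon\eta$ on policies that use the essay suffices to deter them, and no smaller order suffices in every model.

## 4 Intervention Incentives

This section asks:

> How much expected utility can an agent gain by tampering with a node?

### 4.1 Introductory Example

Add to the example of Section 3.1 a link Firmware $\to$ Steps of strength $\varphi$. The qualitative criterion finds an intervention incentive through the path Firmware $\to$ Steps $\to$ Advice $\to$ Diet $\to$ Fitness. This suggests multiplying $\varphi$ by the value of observing Steps.

That product can be far too small. If $\varphi\ge\alpha$, the firmware can switch the entire signal about Activity on or off. The correct order is $\min(\varphi,\alpha)\,\gamma\min(\beta,\delta)$.

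### 4.2 Definition and Graphical Criterion

**Definition 5 (Size of an intervention incentive).** For a chance node $X$, let $V^*(c)$ be the optimal value when the table of $X$ is replaced by $c(x\mid\mathrm{pa}_X)$. Then

$$
\mathrm{Int}(X)=\sup\,\bigl(\max_c V^*(c)-V^*\bigr),
$$

where the supremum is over all models that respect the strengths.

As in Everitt et al. (2019), the soft intervention $c$ is arbitrary. In particular, it may remove the protection on links into $X$.

**Definition 6 (Node values).** Form the *switch graph* $G^X$ by adding a parentless decision $D_0$, with edges to $X$ and to all of $D_1,\dots,D_k$. Give every link into $X$ strength 1. Compute the link values of $G^X$, and form its stage graph $G^X_0$, in which $D_1,\dots,D_k$ are all targets.

The *node value* $\kappa(X)$ is the largest product of strengths along a directed path from $D_0$ to a target in $G^X_0$, or 0 if there is no such path.

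**Theorem 2 (Quantitative intervention incentive criterion).** *For every chance node $X$ of a weighted CID graph with sufficient recall,*

$$
\mathrm{Int}(X)\ \asymp\ \kappa(X).
$$

### 4.3 How to Use and Interpret the Criterion

**Method.** Apply (1) to the switch graph, and then solve one more shortest path problem.

**Interpretation.** Everitt et al. (2019) distinguish interventions made for direct control from interventions made for information. The end of the path records this distinction. A path to a utility node measures direct control. A path to a decision measures how much the intervention can change the benefit of making that decision well.

In Section 4.1, the heaviest path for Firmware is the single link $D_0\to$ Advice. Its supporting set passes through the collider at Steps, which produces the factor $\min(\varphi,\alpha)$.

### 4.4 Application to Question-Answering Systems

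A counterfactual oracle is rewarded only in episodes where nobody reads its answer (Armstrong and O'Rorke, 2017). The analysis by Everitt et al. (2019) relies on there being no path from the answer to the world in these episodes. In practice the answer must be stored until it is scored, which may create a path

$$
\text{Answer}\to\text{Log}\xrightarrow{\ \alpha\ }\text{Side channel}\xrightarrow{\ \beta\ }\text{World}\to\text{Reward}.
$$

Let the answer and the query also be parents of Reward, and let unmarked links have strength 1. Then $\kappa(\text{Log})=\alpha\beta$.

Any way of logging the answer is a soft intervention on a model in which Log ignores the answer. The leak therefore raises the optimal reward by $O(\alpha\beta)$, however many answers the oracle can choose from. This order is attained, and the original guarantee is the case $\alpha\beta=0$.

## 5 Leaky Links

Many safeguards block a link completely except when they fail.

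**Definition 7 (Leaky model).** In a *leaky model*, each chance node $V$ draws a hidden random set $J_V$ of its incoming links, independently of its parents and of the other such sets. It then draws its value from a table that depends only on $J_V$ and the parents along $J_V$. We require $\Pr(e\in J_V)\le s(e)$. Utilities are restricted as in Definition 2. We write $\mathrm{Obs}^{\mathrm{leak}}$ for the supremum in Definition 3 taken over leaky models.

**Theorem 3 (Square root law).** *Let $e$ be an information link from a chance node in a weighted CID graph with one decision. Then*

$$
\sigma(e)\ \lesssim\ \mathrm{Obs}^{\mathrm{leak}}(\{e\})\ \lesssim\ \sqrt{\sigma(e)} .
$$

*Each of the two orders is attained on some graph.*

Thus two safeguards that fail independently with probability $\varepsilon$ can leave an incentive of order $\varepsilon$, even though making either one perfect would remove it. An agent that sees a leak, but not its source, learns something about both protected variables together. Two likelihood ratio guarantees in the same positions leave only $O(\varepsilon^2)$.

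## 6 Related Work

### 6.1 Observation Incentives

Lauritzen and Nilsson (2001) showed that repeatedly deleting d-separated observations preserves the optimal value. Everitt et al. (2019, 2021) treated completeness for one decision. The closest result to ours is by van Merwijk et al. (2022), who proved completeness under sufficient recall. We borrow their idea of a tree of path systems, with a new system whenever an information link is used. Our parameterization differs, because it must respect weak links and lose only a constant factor at each decision. Carey et al. (2024) give partial results without sufficient recall. All of these criteria concern whether the value can be positive.

Poh and Horvitz (1996) use the graph to order values of information. Berker et al. (2026) study the value of information as a ratio in extensive-form games.

### 6.2 Intervention Incentives

The single-decision criterion is due to Everitt et al. (2019, 2021). McSherry and Talwar (2007) observed that differential privacy limits what a participant can gain by manipulating a mechanism. Theorem 2 gives a tight version of this idea for a network of mechanisms and an agent that acts several times.

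### 6.3 Weak Dependence in Graphical Models

Evans and Schulman (1999) and Polyanskiy and Wu (2017) bound information flow along directed paths of noisy networks. Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020) give percolation bounds for independent hidden variables seen through noisy joint observations. We need arbitrary conditioning, the interaction between an observation and an action, and optimization at later nodes.

Our proofs adapt three familiar devices: two-copy arguments (van den Berg, 1993), mixtures of tables with fewer parents (Kalikow, 1990), and the performance difference identity (Kakade and Langford, 2002).

## 7 Limitations and Future Work

- The constants are independent of strengths and domain sizes, but they grow quickly with $n$. The theorems identify rates, and we have not optimized their numerical bounds.
- The results concern the worst model with given strengths. A particular model may have much smaller incentives.
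- Sufficient recall is used in both directions. Other agents with fixed policies can be represented by chance nodes, but we do not analyze equilibria.
- For leaky models, we do not determine the exact order on every graph, and Theorem 3 covers only one decision.

## 8 Conclusions

A causal influence diagram with link strengths determines the worst-case order of observation and intervention incentives under sufficient recall. The order is found by a backward pass of shortest path computations. Graphical incentive analysis can therefore be applied to imperfectly protected systems, and it shows which further protections would reduce an incentive.

## Appendix A: Proofs

Section A.1 collects facts about paths and backward induction. Sections A.2 and A.3 prove the two directions of Theorem 1. Sections A.4 and A.5 prove Theorems 2 and 3. When discussing a link $Y\to D_t$, we write $D=D_t$ and $Z=\mathrm{Pa}_D\setminus\{Y\}$.

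### A.1 Preliminaries

**Definition 8 (System).** A *system* for $Y\to D$ with target $T$ consists of the following paths in $G_t$:

1. A path from $Y$ to a node $M$. Its last edge points into $M$, and its interior non-colliders are outside $\mathrm{Fa}_D$.
2. A directed path from $D$ through $M$ to $T$. We allow $M=T$.
3. For each collider of the first path, a directed path from it to $Z$, possibly of length 0, that meets $\mathrm{Fa}_D$ only at its last node.

The first two paths meet only at $M$. A path of the third kind meets the other paths only at its own collider. The *hidden nodes* are the nodes on paths of the first and third kinds that lie outside $\mathrm{Pa}_D\cup\{M\}$.

Every system is a supporting set. The converse uses a standard rerouting argument (cf. Geiger and Pearl, 1990).

**Lemma 1.** *If $H$ supports $Y\to D$ at $T$, then it contains a system $S$ with target $T$, and $w(S)\ge w(H)$.*

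*Proof.* Take an active path from $Y$ to $T$ in $H$ with the fewest colliders. For each collider take a shortest directed path in $H$ to $Z$. None of these paths contains $D$, which is conditioned on and has no parents in $G_t$.

Suppose the directed path from a collider $C$ returns to the active path, first at $W$. Use it to replace the segment between $C$ and $W$. The resulting path is active and loses the collider $C$. It gains a collider only if $W$ was a chain node pointing toward $C$. In that case acyclicity forces another collider between $W$ and $C$, which is also lost. Either way, minimality is contradicted.

Suppose next that the directed paths from two colliders meet. Use them, up to a first meeting point, to replace the segment between these colliders. This trades at least two colliders for one, which again contradicts minimality.

Let $M$ be the first node on the active path that descends from $D$ in $H$. The edge by which the path reaches $M$ points into $M$. No descendant of $D$ lies in $Z$ or is an ancestor of $Z$, so the rest of the path is directed toward $T$. Add a directed path from $D$ to $M$. The second path then consists of $D$ and descendants of $D$, which gives the required disjointness.

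Finally, deleting edges cannot decrease the weight. ∎

*Proof of formula (1).* A system gives a term of (1) equal to its weight. The $S_j$ are its forks, with $S_0=Y$ if the first edge points away from $Y$. By Lemma 1, the right side of (1) is therefore at least $\sigma(Y\to D)$.

Conversely, take a positive term of (1), and let $H$ be the union of its paths. Then $T$ descends from $D$ in $H$. The paths form a walk through $Y,S_0,O_1,S_1,\dots,S_l,T$ whose colliders are in $Z$ and whose non-colliders are outside $Z\cup\{D\}$. So $H$ is a supporting set. For each node, its weakest incoming edge in $H$ contributes to the term a separate factor no larger than its strength. Thus $w(H)$ is at least the term.

Each link value is a product of at most $nk$ of the given strengths, so the computation takes polynomial time. ∎

**Lemma 2.** *In a system of positive weight for $Y\to D_t$, no hidden node is a decision. Nor is any hidden node observed by a decision that is an ancestor of $D_t$ in $G$.*

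*Proof.* By backward induction, a decision with a link of positive value has a utility descendant in $G$. So the target either is a utility node or has a utility descendant.

From a hidden node $W$, follow the system to its target. If $W$ is on a path of the third kind, begin by going back to the collider. From the target, continue along a directed path to a utility node. This path is active in $G$ given $\mathrm{Fa}_{D_t}$, and it ends at a descendant of $D_t$.

If $W$ is a decision $D_j$, then $j<t$ and the path starts with an edge out of $D_j$. Prepending $\Pi_j\to D_j$ contradicts sufficient recall. If $W$ is observed by an ancestor $D_j$ of $D_t$, prepend $\Pi_j\to D_j\leftarrow W$. The new collider has the descendant $D_t$, so this also contradicts sufficient recall. ∎

**Backward induction.** For Theorems 1 and 2 we may assume that all tables are positive. Mixing a table with the uniform table preserves Definition 2, and optimal values are continuous in the tables.

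Fix a default action $d^\circ$ for each decision. For $t=k,\dots,1$, define

$$
A_t(h,d)=\mathbb E[u\mid h,d]-\mathbb E[u\mid h,d^\circ],\qquad b_t(h)=\max_d A_t(h,d),
$$

and let $\pi^*_t$ choose a maximizing action. In these expectations, $D_1,\dots,D_t$ are chosen uniformly and independently, and later decisions follow $\pi^*$.

Only utility nodes descending from $D_t$ contribute to $A_t$. By sufficient recall, changing the earlier rules does not change $A_t$ at any context of positive probability. Switching from $\pi^*$ to a policy $\pi$ one rule at a time, starting with the first, therefore gives

$$
V^{\pi^*}-V^\pi=\sum_{t}\mathbb E_\pi\bigl[b_t(\mathrm{Pa}_{D_t})-A_t(\mathrm{Pa}_{D_t},D_t)\bigr]. \tag{2}
$$

All terms are nonnegative, so $\pi^*$ is optimal.

Let $\mathbb E_t$ denote expectation when $D_1,\dots,D_t$ are chosen uniformly and independently and all later decisions take their defaults. This distribution is a Bayesian network on $G_t$. We claim that

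$$
A_t(h,d)=\mathbb E_t\Bigl[u+\sum_{r>t}b_r\Bigm| h,d\Bigr]-\mathbb E_t\Bigl[u+\sum_{r>t}b_r\Bigm| h,d^\circ\Bigr]. \tag{3}
$$

To see this, fix any first $t$ rules. Since $A_r(h,d^\circ)=0$, equation (2) shows that the value of continuing with $\pi^*$ equals the expectation of $u+\sum_{r>t}b_r$ when continuing with the defaults. Now take uniform rules before $D_t$, and compare two rules for $D_t$ that differ only at $h$.

### A.2 Soundness

A *reading representation* describes the chance tables through independent random sets $J_V$ as in Definition 7, without the bound on their probabilities. Write $J=\bigcup_V J_V$.

**Lemma 3 (Weak links are rarely read).** *Tables that respect the strengths have a reading representation with the following property. Given the values of all nodes, the sets $J_V$ are independent, and $\Pr(e\in J_V)\le 2n\,s(e)$.*

*Proof.* Order the links into $V$ by decreasing strength, $s_1\ge\dots\ge s_m$. Let $P^j$ be the table with all parents after the $j$th fixed at reference values, so that $P^m=P$. Definition 2 gives

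$$
P^j\ge(1-s_j)P^{j-1}\qquad\text{and}\qquad P^{j-1}\ge(1-s_j)P^j .
$$

By the first inequality, $P^j=(1-s_j)P^{j-1}+s_jK_j$ for a table $K_j$ that reads only the first $j$ parents. By the second,

$$
s_jK_j\le\bigl(1-(1-s_j)^2\bigr)P^j\le 2s_jP^j .
$$

Unrolling the recursion gives $P=\sum_{j=0}^m\lambda_jK_j$. Here $K_0=P^0$, $\lambda_0=\prod_i(1-s_i)$, and $\lambda_j=s_j\prod_{i>j}(1-s_i)$ for $j\ge1$. Since $P\ge\prod_{i>j}(1-s_i)\,P^j$, we have $\lambda_jK_j\le2s_jP$ for $j\ge1$.

Let $J_V$ consist of the first $j$ links with probability $\lambda_j$. Given all node values, these choices are independent, and the choice $j\ge1$ has probability $\lambda_jK_j/P\le2s_j$. The $i$th link is therefore read with probability at most $\sum_{j\ge i}2s_j\le2ns_i$. ∎

Conditioning on $J$ is not enough to apply d-separation, because an observation can carry information about $J$ itself. We handle this with two copies of $J$.

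Let $h,h'$ be contexts of $D$ that have positive probability and differ only at $Y$. For actions $d,d'$ define

$$
I(f)=\mathbb E_t[f\mid h,d]-\mathbb E_t[f\mid h,d']-\mathbb E_t[f\mid h',d]+\mathbb E_t[f\mid h',d'].
$$

**Lemma 4 (Two copies).** *Fix a reading representation on $G_t$. Let $E$ be a set of edges into a target $T$, and let $f$ be a function of the parents along $E$. Draw $J$ and $J'$ independently from the laws of $J$ given $h$ and given $h'$. Then*

$$
|I(f)|\le4\,\|f\|_\infty\,\Pr\bigl(J\cup J'\cup E\text{ supports }Y\to D\text{ at }T\bigr).
$$

*Proof.* Let $\lambda$ be the prior law of $J$. Let $P_J(h)$ be the probability of $h$ given $J$, and put

$$
N_J(h)=P_J(h)\bigl(\mathbb E_t[f\mid h,d,J]-\mathbb E_t[f\mid h,d',J]\bigr),
$$

with $N_J(h)=0$ if $P_J(h)=0$. Since $D$ is independent of $(J,\mathrm{Pa}_D)$,

$$
P(h)P(h')\,I(f)=\sum_{J,J'}\lambda(J)\lambda(J')\bigl[N_J(h)P_{J'}(h')-P_J(h)N_{J'}(h')\bigr]. \tag{4}
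$$

Let $F(H)$ be the part of this sum with $J\cup J'=H$. Call $H$ *inert* if $H\cup E$ does not support $Y\to D$ at $T$. Subsets of inert sets are inert.

Let $H$ be inert. Then $\sum_{H'\subseteq H}F(H')$ is the part of (4) with $J,J'\subseteq H$. We show that it vanishes. This is clear if the event $J\subseteq H$ has probability 0. Otherwise, it is a multiple of expression (4) for the network conditioned on that event. The sets $J_V$ are independent, so the conditioned network is a Bayesian network on $H$.

In that network, either $T$ does not descend from $D$, or $T$ is d-separated from $Y$ given $Z\cup\{D\}$. The conditional expectation of $f$ is then independent of the action or of $Y$, respectively, so (4) vanishes. It also vanishes if $h$ or $h'$ has probability 0 in that network.

Induction on $|H|$ now gives $F(H)=0$ for every inert $H$. Each remaining bracket in (4) is at most $4\|f\|_\infty P_J(h)P_{J'}(h')$ in absolute value. Dividing by $P(h)P(h')$ proves the lemma. ∎

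We also need to split payoffs. Suppose $g$ is a function of the parents of a target, and changing the parent along $e$ changes $g$ by at most $Ks(e)$. Order the incoming edges $e_1,\dots,e_m$ by decreasing strength. Releasing the parents from reference values one at a time gives

$$
g=\text{const}+\sum_{j=1}^m f_j,\qquad \|f_j\|_\infty\le Ks(e_j), \tag{5}
$$

where $f_j$ reads only the parents along $E_j=\{e_1,\dots,e_j\}$.

**Lemma 5.** *In a model that respects the strengths, if $h$ and $h'$ differ only at $Y$, then*

$$
|A_t(h,d)-A_t(h',d)|\lesssim\sigma(Y\to D_t)\quad\text{for all }d.
$$

*Proof.* We use backward induction on $t$. For $r>t$, the bound for $A_r$ passes to its maximum $b_r$. Hence each function $u_U$ and $b_r$ in (3) has a splitting (5) with $K\lesssim1$. It suffices to bound $I(f_j)$ for each piece, with $d'=d^\circ$.

If $J\cup J'\cup E_j$ supports the link at the target $T$, then it contains a system $S$ by Lemma 1. The edges of $S$ into $T$ lie in $E_j$, so each has strength at least $s(e_j)$. At each other node $V$ entered by $S$, let $e_V$ be the weakest edge of $S$ into $V$. By Lemma 3, the probability that all the $e_V$ lie in $J\cup J'$ is at most $\prod_V4n\,s(e_V)$. Lemma 4 and a union bound give

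$$
|I(f_j)|\le4K(4n)^n\sum_S w(S)\lesssim\sigma(Y\to D_t).
$$

The numbers of systems, pieces and induction steps are all bounded in terms of $n$. ∎

*Proof of Theorem 1, upper bound.* Follow $\pi^*$, but substitute a fixed reference value for every deleted observation. By Lemma 5, this changes each $A_t(h,d)$ by $\lesssim\max_{e\in\Lambda}\sigma(e)$. The chosen action therefore falls short of $b_t(h)$ by at most twice that amount. Equation (2) gives the result. ∎

### A.3 Completeness

We build a model from components. The value of a chance node is a tuple of *bits* in $\{-1,1\}$. Each bit is drawn with fresh randomness, with a mean determined by other components. The value of a decision is a tuple of actions. A node with no components has a one-point domain.

Put $B=37^n$ and $\theta=1/(2B)$. For each link $e$ with $\sigma(e)>0$, fix a system of weight $\sigma(e)$. We define bets, payments and tasks by a recursion toward later decisions.

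**Bets.** A *bet* on $e=(Y\to D)$ has an *input* $a\in\{0,1\}$, which is a function of components of $Y$. It also has a *stake* $q\in\{-1,0,1\}$, which is a function of an action at $D$.

For a node $V$ entered by the system of $e$, let $m_V$ be $\theta$ times the least strength of a system edge into $V$. Each node of the system other than its target gets a *signal*:

- The signal of $D$ is $q$.
- If the first edge points away from $Y$, the signal of $Y$ is $a$.
- The signal of each fork of the first path is a new uniform bit.
- The signal of any other node $V$ is a new bit. Its mean is $m_V$ times the product of the signals of its parents in the system. If $V=Y$, the mean is also multiplied by $a$.

By Lemma 2, all new bits are at chance nodes. Those at nodes of $\mathrm{Pa}_D$ are the *outputs* of the bet. Let $\chi$ be their product, with $\chi=1$ if there are none. Let $\phi$ be the product of the one or two signals entering the target.

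**Lemma 6.** *For fixed $a$ and $q$, the outputs are independent and uniform, and*

$$
\mathbb E[\phi\mid\text{outputs}]=\Bigl(\prod_{V\ne T}m_V\Bigr)\,a\,\chi\,q .
$$

*Proof.* List the outputs $o_1,\dots,o_l$ in their order along the first path. Let $o_{l+1}$ be the signal entering $M$ along that path. There are $l$ forks, with bits $x_1,\dots,x_l$. Put $x_0=a$ and $x_{l+1}=1$.

Given the fork bits, the $o_j$ are independent with means $\mu_jx_{j-1}x_j$. Here $\mu_j$ is the product of the factors $m_V$ on the branches leading to $o_j$. In a product over a nonempty proper subset of $o_1,\dots,o_{l+1}$, some fork bit occurs exactly once, so the expectation is 0. The full product has expectation $a\prod_j\mu_j$.

It follows that the outputs are independent and uniform, and that $\mathbb E[o_{l+1}\mid\text{outputs}]=a\chi\prod_j\mu_j$. The second path contributes $q$ and the remaining factors $m_V$. ∎

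**Tasks.** A *task* at $D$ consists of one or two bets on links into $D$, together with a new action at $D$. The action selects a bet $i$ and its stake $q_i\in\{-1,1\}$. The other bet, if there is one, gets stake 0.

The payments below will make bet $i$ worth $\rho_ia_i\chi_iq_i$ plus a constant, where $\rho_i=\rho(e_i)>0$ depends only on its link. The *greedy rule* selects a bet that maximizes $\rho_ia_i$, breaking ties by index, and sets $q_i=\chi_i$. It earns $\max_i\rho_ia_i$ plus a constant.

**Payments.** Each bet *pays* $\phi$ at its target $T$, with a coefficient $\nu>0$. There are three cases.

1. If $T$ is a utility node, add the term $m_T\phi$ to $u_T$. Here $\nu=m_T$.

2. Suppose $T$ is a decision entered by one system edge $e'$. Then $\phi=\pm1$. Add a task at $T$ with one bet on $e'$ and input $(1+\phi)/2$. Played greedily, it earns a constant plus $\nu\phi$, with $\nu=\rho(e')/2$.

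3. Suppose $T$ is a decision entered by two system edges $e',e''$, with signals $p',p''\in\{-1,0,1\}$. Write $\rho'=\rho(e')$, $\rho''=\rho(e'')$ and $\nu=\min(\rho',\rho'')$. For inputs $a',a''$, consider three tasks at $T$. The first has bets on $e'$ and $e''$ with inputs $a'$ and $a''$. The second has one bet on $e'$ with input $1-a'$. The third has one bet on $e''$ with input $1-a''$. Played greedily, they earn a constant plus
$$
\max(\rho'a',\rho''a'')+\rho'(1-a')+\rho''(1-a'')=\rho'+\rho''-\nu a'a''.
$$
For each $x,y\in\{-1,0,1\}$, add $1-xy$ copies of this triple, with $a'=\mathbf 1[p'=x]$ and $a''=\mathbf 1[p''=y]$. The total is a constant plus $\nu p'p''=\nu\phi$.

Define $\rho(e)=\nu\prod_{V\ne T}m_V$. Backward induction and Definition 4 give

$$
\rho(e)\ge(\theta^n/2)^k\,\sigma(e). \tag{6}
$$

A payment creates at most 36 bets, all at a strictly later decision. Starting from one task, the recursion therefore stops with fewer than $B$ bets.

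**The model respects the strengths.** Each bet adds at most one bit or utility term to each node. A bit that reads along an edge $e$ has mean at most $\theta s(e)$ in absolute value. Changing the parent along $e$ therefore multiplies the probability of any value of the child by at least

$$
\Bigl(\frac{1-\theta s(e)}{1+\theta s(e)}\Bigr)^{B}\ge1-2B\theta s(e)=1-s(e).
$$

Likewise, it changes a utility by at most $2B\theta s(e)=s(e)$. All tables are positive.

It remains to verify the stated earnings and to rule out better ways of playing. The *block* of a task consists of its action, the bits and utility terms of its bets, and the blocks of all tasks created by their payments.

**Lemma 7.** *Fix the inputs and the action of a task, and let all other tasks in its block be played greedily. Then the outputs in the block are independent and uniform. Given all of them, the expected utility of the block is*

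$$
\textup{const}+\sum_i\rho_ia_i\chi_iq_i, \tag{7}
$$

*where the constant does not depend on the inputs, outputs or action. Moreover, playing every task greedily is a valid choice of $\pi^*$.*

*Proof.* We prove the first claim by induction on the depth of the block. Condition on the task's own bits. The blocks of the tasks created by its payments are then independent. By induction, their outputs are independent and uniform, whatever values the task's own bits take.

The greedy action of such a task depends only on its own inputs and outputs. Given the outputs in its block, it therefore earns the amount used in defining the payments. Each bet thus contributes a constant plus $\nu\phi$. The deeper outputs are independent of the task's own bits, so Lemma 6 gives (7).

For the second claim, use backward induction on $t$. In computing $A_t$, earlier decisions are uniform and later tasks are greedy. The blocks of the tasks at $D_t$ are disjoint. No component or utility term outside such a block depends on anything inside it. Each block depends on the outside only through its inputs.

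Every other task in such a block is at a descendant of $D_t$. By Lemma 2, $D_t$ observes no hidden node of its bets. Nor does $D_t$ observe any node on their second paths, since those nodes descend from $D_t$. So the only components of the block that $D_t$ observes are outputs.

Expression (7) depends only on the action and on inputs and outputs that $D_t$ does observe. It is therefore also the expected utility of the block given the context and action of $D_t$. Up to a term that depends only on the context, $A_t$ is the sum of (7) over the tasks at $D_t$. The greedy rule maximizes each summand. ∎

*Proof of Theorem 1, lower bound.* Choose $e=(X\to D)\in\Lambda$ with the largest value. We may assume $\sigma(e)>0$. Give $X$ a uniform bit $x$. Start the construction from one task at $D$ with two bets on $e$, whose inputs are $\mathbf 1[x=1]$ and $\mathbf 1[x=-1]$. All earlier decisions have one-point domains.

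Exactly one input equals 1. Selecting bet $i$ therefore makes the bracket for $D$ in (2) at least $\rho(e)(1-a_i)$. Without the link $e$, the decision $D$ sees only outputs, and these are independent of $x$ by Lemma 7. It therefore selects the bet with input 0 with probability $1/2$. The other terms of (2) are nonnegative, so by (6),

$$
V^*-V^*_{-\Lambda}\ge\rho(e)/2\gtrsim\sigma(e).\qquad∎
$$

### A.4 Intervention Incentives

*Proof of Theorem 2.* The switch graph has sufficient recall. Indeed, $D_0$ has no parents and is observed by every other decision, so it blocks every new path in Definition 1. The preceding results therefore apply to $G^X$.

*Upper bound.* Take a model on $G$ and an intervention $c$. Let the default action of $D_0$ select the original table of $X$, and let a second action select $c$. This model respects the strengths of $G^X$, since links into $X$ are unrestricted. By (2), the value of $A_0$ at the second action is $V^*(c)-V^*$.

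Apply (3) with $t=0$. Split each $u_U$ and $b_r$ as in (5), using Lemma 5. Given $J$, the action of $D_0$ can affect a piece $f_j$ only if $J\cup E_j$ contains a directed path from $D_0$ to its target.

The last edge of such a path has strength at least $s(e_j)$. By Lemma 3, its other edges all lie in $J$ with probability at most $\prod_e2n\,s(e)$. The set $J$ is independent of $D_0$. A union bound over paths now gives $V^*(c)-V^*\lesssim\kappa(X)$.

*Lower bound.* Assume $\kappa(X)>0$, and take a path that attains it. Give $D_0$ the domain $\{-1,1\}$, and let its action be its signal. Give each interior node of the path a bit whose mean is $\theta s(e)$ times the previous signal, where $e$ is the path's edge into that node. Pay the last signal at the target, by case 1 or 2 of Section A.3. This model respects the strengths of $G^X$. By Lemma 7 and (6), the optimal values following the two actions of $D_0$ differ by an amount $\Delta\gtrsim\kappa(X)$.

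The only non-decision child of $D_0$ is $X$. Fixing $D_0$ therefore gives two models on $G$ that differ only in the table of $X$, and whose optimal values differ by $\Delta$.

Let $c_0$ be the uniform table at $X$. With this table, the model respects the original strengths of $G$. Put

$$
\eta=\max_cV^*(c)-V^*(c_0)\le\mathrm{Int}(X).
$$

The function $V^*(c)$ is convex, being a maximum of affine functions of $c$. Let $\tau=1/(2|\mathrm{dom}(X)|)$. For every table $c$ there is a table $c'$ with $c_0=\tau c+(1-\tau)c'$. Hence

$$
V^*(c_0)\le\tau V^*(c)+(1-\tau)\bigl(V^*(c_0)+\eta\bigr).
$$

All values $V^*(c)$ therefore lie between $V^*(c_0)-\eta(1-\tau)/\tau$ and $V^*(c_0)+\eta$. This interval has length $\eta/\tau$, so $\eta\ge\tau\Delta$. The number of bits at $X$ is bounded in terms of $n$, which gives $\mathrm{Int}(X)\gtrsim\kappa(X)$. ∎

### A.5 Leaky Links

*Proof of Theorem 3.* Write $e=(X\to D)$.

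*Lower bound.* Divide all strengths by $2n$, which divides $\sigma(e)$ by at most $(2n)^n$. By Lemma 3, a model that respects the new strengths is a leaky model for the old ones. Now apply Theorem 1.

*Upper bound.* Let $d(h)$ be an optimal deterministic rule. An agent that sees only $Z$ can draw a context $h'$ from the conditional law given $Z$, and play $d(h')$. The true context $h$ and the sampled context $h'$ are exchangeable. The loss of this policy is therefore $\frac12\mathbb E[I(u)]$, where $I$ uses the actions $d(h)$ and $d(h')$.

Split the utilities as in (5), and apply Lemma 4 with the sets $J_V$ of the leaky model. After averaging over $h$ and $h'$, the sets $J$ and $J'$ may be dependent, but each has the prior law.

Fix a system $S$, with weakest edges $e_V$ as in Lemma 5. If all the $e_V$ lie in $J\cup J'$, they can be divided into a part contained in $J$ and a part contained in $J'$. For a given division, this has probability at most the smaller of the two products of strengths, and hence at most $\bigl(\prod_Vs(e_V)\bigr)^{1/2}$.

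The piece $f_j$ contributes a further factor $s(e_j)\le s(e_j)^{1/2}$. Summing over pieces, systems and divisions bounds the loss by $\lesssim\sqrt{\sigma(e)}$.

*Tightness.* In the graph with causal links $X\xrightarrow{\varepsilon}U\xleftarrow{1}D$, both $\sigma(e)$ and the leaky incentive have order $\varepsilon$.

For the square root, let $D$ observe $X$ and $O$, with causal links

$$
X\xrightarrow{\ \varepsilon\ }W_1\to O\leftarrow W_2\xleftarrow{\ \varepsilon\ }S\to U\leftarrow D .
$$

Unmarked links have strength 1, so $\sigma(e)=\varepsilon^2$. Let $X$ and $S$ be uniform on $\{0,1\}$. Each $W_i$ copies its parent with probability $\varepsilon$ and is 0 otherwise. Let $O=\max(W_1,W_2)$. The agent either passes, for utility 0, or acts, for utility $S-\frac34$.

Acting loses in expectation whenever $O=0$. In the context $O=1$, $X=0$, it contributes $\varepsilon/16$ to the expected utility. In the context $O=1$, $X=1$, it contributes $-(\varepsilon+\varepsilon^2)/16$. The optimal value is therefore $\varepsilon/16$ when $X$ is observed, and 0 when it is not. ∎
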